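# Duality Gaps of Itô-Sum Martingales in Brownian Optimal Switching: Worst-Case Rates in Fixed and High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual solvers for optimal switching, such as DeepMartingale, penalize each regime by an Itô sum. We ask how small the best integrands can make the duality gap when there are $J\ge2$ regimes, $N$ decision dates and $K$ rebalancing steps per period. The state is a $d$-dimensional Brownian motion, the payoffs and switching costs are Lipschitz, and the gap is measured relative to their total Lipschitz constant. We show that the worst-case gap is at most $\sqrt{2\log J/K}$ and at least $c\sqrt{\min\{d,\log J\}/(NK)}$. In each fixed dimension the second rate is correct up to logarithms of $NK$, however many regimes there are. In high dimension the first rate can be attained: for $K\ge2$, $(CN\log K)^{10}\le\log J\le K$ and $d\ge\sqrt{\log J}$, we construct problems with gap at least $c\sqrt{\log J/K}$. Thus the total number of rebalancing steps governs the gap in fixed dimension, while in this high-dimensional range only the number per period matters. The lower bounds hold for all integrable adapted integrands, and therefore for networks of any size.

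## 1. Introduction

In an optimal switching problem, a controller moves a system among finitely many regimes and pays for each move. Simulating a policy bounds the value from below. Upper bounds come from martingale duality [4, 12, 15]: the controller is shown the whole path and is charged a penalty that has mean zero under every adapted policy.

In Brownian models, a standard way to make the penalty computable is to use an Itô sum on a subgrid with $K$ steps between decision dates [3]. Ye and Wong parametrize the integrands by neural networks, first for stopping [20] and then for switching [21]. Their expressivity theorem [21, Theorem 4.16] gives $L^2$ error $JN\varepsilon$ with $K\le cd^q\varepsilon^{-2}$. Error $\varepsilon$ thus corresponds to $cd^qJ^2N^2\varepsilon^{-2}$ steps, with constants that may depend on $N$. The restriction to Itô sums leaves a gap that neither larger networks nor more training can remove. This paper studies the size of that gap.

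The $L^2$ rate $K^{-1/2}$ for approximating one stochastic integral is classical [10, 11, 22]. It gives no lower bound on the gap, because optimal dual martingales are not unique [17] and an error common to all regimes causes no bias. For stopping, Doob's inequality bounds the gap by the terminal $L^2$ error; see [1], which also studies rebalancing numerically. For switching, the maximizer can move to another martingale at every date, and the analysis in [21] adds the errors over all dates and regimes. We know of no earlier lower bound on the optimized switching gap, nor of an upper bound that is uniform in the number of regimes.

Let $\Gamma$ be the worst-case optimized gap for a Brownian state and Lipschitz data, divided by the total Lipschitz constant $\Lambda$ of (2.1).

**We prove the following.**

- **(i) A dimension-free bound.** For all $d$ and $N$, $\Gamma\le\sqrt{2\log J/K}$, and the constant $\sqrt2$ is optimal (Theorem 3.1, Remark 4.2). For $1$-Lipschitz data, $K\ge2(N+2)^2\varepsilon^{-2}\log J$ steps therefore give an optimized gap of at most $\varepsilon$.

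- **(ii) The rate in fixed dimension.** For all $J\ge2$ (Theorems 3.4 and 4.1),
$$c\sqrt{\frac{\min\{d,\log J\}}{NK}}\le\Gamma\le C_d\frac{\log^{2d+7}(eNK)}{\sqrt{NK}}.$$

- **(iii) Loss of the factor $\sqrt N$ in high dimension.** If $K\ge2$, $(CN\log K)^{10}\le\log J\le K$ and $d\ge\sqrt{\log J}$, then $\Gamma\ge c\sqrt{\log J/K}$ (Theorem 4.6). In this range, (i) is optimal up to an absolute constant in $J$, $N$ and $K$ simultaneously.

Our upper bounds use Markovian integrands, as in [21]. Unlike the theorem there, they concern the mean of the dual bound and do not control network size. The examples in (ii) and (iii) depend on $K$ and have state-dependent switching costs.

The proof of (i) applies Talagrand's inequality [18] step by step along a martingale. This is a discrete form of Föllmer's transport inequality [9], recently extended by Cont [6]. Bounding the value of side information by entropy is also a known idea [2, 16]. The upper bound in (ii) follows Krylov [14] in mollifying a supersolution; our addition is a heavy-tailed mollifier whose discrete delta hedge is positive with high probability. The construction for (iii) appears to be new.

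Section 2 defines the gap. Sections 3 and 4 contain the upper and lower bounds, and Appendix A contains the proofs.

### 1.1. Notations

The horizon is $1$. For integers $N,K\ge1$, put
$$h=1/N,\quad m=NK,\quad \Delta=1/m,\quad t_n=nh,\quad s_k=k\Delta,\quad I_n=\{nK,\dots,(n+1)K-1\}.$$
Let $W$ be a standard Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_t)$, and let $\xi_k=W_{s_{k+1}}-W_{s_k}$. The density of $N(0,vI)$ is $g_v$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm H}$ and $\|\cdot\|_*$ are the operator, Hilbert–Schmidt and trace norms, and $\langle u,S\rangle=\operatorname{tr}(u^\top S)$. The positive constants $c,C$ are absolute, $C_d$ depends only on $d$, and all may change from line to line.

## 2. Problem formulation and reformulation

### 2.1. Switching problem and Itô-sum penalties

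Let $\mathcal J$ be a set of $J$ regimes, with initial regime $i_0$.

**Assumption 2.1.** The running payoffs $f^i(t,x)$, terminal payoffs $\Phi^i(x)$ and switching costs $l_{ij}(t_n,x)$ are measurable and Lipschitz in $x$, with constants $L_f$, $L_\Phi$ and $L_l$. Each $f^i(\cdot,0)$ is bounded. Moreover $l_{ii}=0$, and $l_{ij}+l_{jk}>l_{ik}$ whenever $i\ne j$ and $j\ne k$.

We set
$$\Lambda:=L_\Phi+2L_f+(N-1)L_l.\tag{2.1}$$
A regime path $\mathbf j=(j_0,\dots,j_{N-1})$, with $j_{-1}=i_0$, has payoff
$$H(\mathbf j)=\sum_{n=0}^{N-1}\Big(\int_{t_n}^{t_{n+1}}f^{j_n}(s,W_s)\,ds-l_{j_{n-1}j_n}(t_n,W_{t_n})\Big)+\Phi^{j_{N-1}}(W_1).$$
The value $Y$ is the supremum of $\mathbb EH(\mathbf j)$ over adapted paths, meaning that each $j_n$ is $\mathcal F_{t_n}$-measurable.

Let $\mathcal Z$ consist of all families $Z=(Z_k^j)$ of integrable, $\mathcal F_{s_k}$-measurable random vectors in $\mathbb R^d$. Let $\mathcal Z^{\rm M}$ be the subfamily with $Z_k^j=z_k^j(W_{s_k})$ and $z_k^j$ bounded and continuous. For these penalties the dual functional of [21] reads
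$$U(Z)=\max_{\mathbf j\in\mathcal J^N}\Big[H(\mathbf j)-\sum_{n=0}^{N-1}\sum_{k\in I_n}Z_k^{j_n}\cdot\xi_k\Big].$$
Define the optimized gaps
$$G=\inf_{Z\in\mathcal Z}\mathbb EU(Z)-Y,\qquad G^{\rm M}=\inf_{Z\in\mathcal Z^{\rm M}}\mathbb EU(Z)-Y.$$
Weak duality gives $0\le G\le G^{\rm M}$. The infimum of the gap over DeepMartingales lies in $[G,G^{\rm M}]$. Indeed, network integrands belong to $\mathcal Z$ and approximate those of $\mathcal Z^{\rm M}$ in $L^2$ [13], and $\mathbb EU$ is $L^2$-continuous.

Let $\Gamma(d,J,N,K)$ and $\Gamma^{\rm M}(d,J,N,K)$ be the suprema of $G/\Lambda$ and $G^{\rm M}/\Lambda$. They are taken over problems that satisfy Assumption 2.1 with $\Lambda>0$, have dimension at most $d$, and have at most $J$ regimes. We bound $\Gamma^{\rm M}$ from above and $\Gamma$ from below.

### 2.2. Reformulation on the subgrid

For $k<m$, call a pair of regimes $(a,b)$ admissible at step $k$ if $K$ divides $k$ or $a=b$. For such a pair, put
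$$r_k^{ab}(x)=\mathbb E\int_{s_k}^{s_{k+1}}f^b(s,x+W_s-W_{s_k})\,ds-l_{ab}(s_k,x).$$
Set $r_m^{aa}=\Phi^a$. Since $W_0=0$, we replace $r_0^{ab}$ by the constant $r_0^{ab}(0)$. The functions $r_k^{ab}$ are then $\lambda_k$-Lipschitz, where $\sum_{k=0}^m\lambda_k\le\Lambda-L_f$.

For a path $\mathbf j$, write $a_k=j_n$ for $k\in I_n$, with $a_{-1}=i_0$ and $a_m=a_{m-1}$. Let
$$H^\circ(\mathbf j)=\sum_{k=0}^mr_k^{a_{k-1}a_k}(W_{s_k}),$$
and define $U^\circ$ as $U$ with $H^\circ$ in place of $H$. Maximizing over admissible pairs, set
$$V_m^a=\Phi^a,\qquad V_k^a=\max_b\big(r_k^{ab}+g_\Delta*V_{k+1}^b\big).\tag{2.2}$$

**Lemma 2.2 (Subgrid reduction).** *Each $V_k^a$ is $\sum_{i\ge k}\lambda_i$-Lipschitz, $Y=V_0^{i_0}(0)$, and*
$$\mathbb E\max_{\mathbf j}\big(H(\mathbf j)-H^\circ(\mathbf j)\big)\le L_f\min\big\{\sqrt{2\log J/K},\ 2\sqrt{d\Delta}\big\}.$$

### 2.3. Orthogonal regime paths

Call a random, possibly anticipating, path $\mathbf j$ *orthogonal* if
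$$\mathbb E[1_{\{j_n=j\}}\xi_k\mid\mathcal F_{s_k}]=0\qquad\text{for all }n,\ j\text{ and }k\in I_n.$$
Let $\mathcal G_n=\mathcal F_{t_n}\vee\sigma(\xi_k\xi_k^\top:k\in I_n)$. This $\sigma$-field reveals each increment of the coming period up to its sign.

**Lemma 2.3 (Information that Itô sums cannot penalize).** *If $\mathbf j$ is orthogonal, then $G\ge\mathbb EH(\mathbf j)-Y$. A path is orthogonal whenever each $j_n$ is $\mathcal G_n$-measurable.*

**Remark 2.4.** We do not use the surely optimal martingale of [21, Theorem 3.12]. With random running payoffs, that construction needs the centered running payoff added to its increments. For example, take $N=1$, $\Phi=0$, $f^\pm(t,x)=\pm x$ and a constant switching cost. The Doob martingales of the value processes vanish, but $\mathbb EU(0)>0=Y$.

## 3. Upper bounds on the duality gap

### 3.1. A dimension-free bound

A regime chosen at $t_n$ carries at most $\log J$ nats of information about the coming period. The penalty prevents this information from changing the conditional means of the increments. The remaining perturbations are martingale differences, so they add in mean square.

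**Theorem 3.1 (Entropy bound).** *Under Assumption 2.1, for all $d,J,N,K$,*
$$G^{\rm M}\le\Lambda\sqrt{\frac{2\log J}{K}}.$$

**Remark 3.2 (Euler schemes).** Suppose instead that the state is the subgrid Euler scheme of $dX=\mu(t,X)\,dt+\sigma(t,X)\,dW$, held constant between grid points. Assume $\|\sigma\|_{\rm op}\le\bar\sigma$, and let $L_\mu,L_\sigma$ be the spatial Lipschitz constants, the latter in Hilbert–Schmidt norm. With integrands that are functions of the current Euler state, the same proof bounds the optimized gap by
$$2\bar\sigma e^{L_\mu+L_\sigma^2}\Lambda\sqrt{\log J/K}.$$

### 3.2. Fixed dimension and any number of regimes

Here we rescale space by $\Delta^{-1/2}$. Then the $\xi_k$ are standard Gaussian, the state is $X_k=\xi_0+\dots+\xi_{k-1}$, and Lipschitz constants are multiplied by $\sqrt\Delta$.

Let $\ell=\log(em)$, $\alpha=1+1/\ell$ and $\eta\ge1$. Define the probability densities
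$$\kappa=\frac\alpha2\eta^\alpha\int_{\eta^2}^\infty g_v\,v^{-1-\alpha/2}\,dv,\qquad\kappa_0=\kappa,\qquad\kappa_\tau=\kappa*g_\tau.$$
The tails of $\kappa$ are slightly lighter than Cauchy tails. The discrete delta hedge of the claim $\kappa(x-X_k)$ has terminal value
$$\psi_k(x)=\kappa_k(x)-\sum_{i<k}\nabla\kappa_{k-i}(x-X_i)\cdot\xi_i.$$
Its relative error is $\theta_k(x)=1-\psi_k(x)/\kappa(x-X_k)$.

**Lemma 3.3 (Relative hedging error).** *For all $x\in\mathbb R^d$, $k\le m$ and $q\ge2$,*
$$\|\theta_k(x)\|_q\le C_d\,\ell\,q^{2d+5}/\eta.$$

Thus a polylogarithmic $\eta$ makes $\psi_k(x)$ positive with high probability. Integrating the Bellman inequalities against $\psi_k$ then controls all regime paths at once, without a union bound.

**Theorem 3.4 (Regime-free bound).** *Under Assumption 2.1, for all $d,J,N,K$,*
$$G^{\rm M}\le C_d\,\Lambda\,\frac{\log^{2d+7}(eNK)}{\sqrt{NK}}.$$
*In the rescaled variables, this bound holds for the integrands $z_k^j=\nabla(\kappa_1*V_{k+1}^j)$ with a suitable $\eta=C_d\ell^{2d+6}$.*

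## 4. Lower bounds on the duality gap

### 4.1. A bound for all parameters

**Theorem 4.1 (Oscillating payoffs).** *For all $d,N,K\ge1$ and $J\ge2$,*
$$\Gamma(d,J,N,K)\ge\frac1{140}\sqrt{\frac{\min\{d,\lfloor\log_2J\rfloor\}}{NK}}.$$

Hence Theorem 3.4 is sharp up to logarithms, already for $d=1$ and $J=2$. For fixed $N$ and $d\ge\log_2J$, Theorem 3.1 has the correct order in $J$ and $K$.

**Remark 4.2 (Two one-period examples).** Let $N=1$ and $f=0$.

(a) The constant $\sqrt2$ in Theorem 3.1 is optimal. Take $d=J$, $\Phi^j(x)=|x_j|$ and unit switching costs, so that $\Lambda=1$ and $Y\le1$. The index $j_0$ of the largest absolute coordinate of $\xi_0$ is $\mathcal G_0$-measurable. Jensen's inequality and Lemma 2.3 give
$$G\ge\mathbb E\max_j|\xi_{0,j}|-2=(1-o(1))\sqrt{2\log J/K}$$
as $J\to\infty$ with $K$ fixed.

(b) A single smooth problem already needs $K$ of order $\varepsilon^{-2}$. Take $d=1$, two regimes, unit costs, $i_0=+$, $\Phi^+(x)=\cos x-e^{-1/2}$ and $\Phi^-=1-\Phi^+$. Then $Y=0$ and $\mathbb E[\cos W_1\mid\mathcal G_0]=\prod_k\cos\xi_k$. Hence $G\ge\mathbb E|\prod_k\cos\xi_k-e^{-1/2}|$. The central limit theorem for $\sum_k\xi_k^2$ and Fatou's lemma give $\liminf_K\sqrt K\,G\ge(\pi e)^{-1/2}$.

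### 4.2. High dimension: more dates do not help

We build a problem in which the regime bets on the realized covariation of the next period and records the cumulative gain. The recorded gain is paid at every later date. It is part of the regime, so these payments add nothing to the Lipschitz constant. The difficulty is to stop an adapted controller from inflating the record by misreporting the state.

Let $N\ge2$ and $d=2d_0$. For a sufficiently large absolute constant $C_1$, assume
$$K\ge d^2,\qquad d\ge C_1N^5\log^4K.\tag{4.1}$$

**Lemma 4.3 (A finite set of bets).** *There is a set $\mathcal U\ni0$ of at most $9^{d_0^2}+1$ matrices of size $d_0\times d_0$, with operator norm at most $1$ and entries in $(2d)^{-1}\mathbb Z$, with the following property. If $K\ge d_0$ and $S=\sum_{k=1}^K\zeta_k\zeta_k'^\top$ for independent standard Gaussian vectors $\zeta_k,\zeta'_k\in\mathbb R^{d_0}$, then*
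$$\mathbb E\max_{u\in\mathcal U}\langle u,S\rangle\ge d_0^{3/2}\sqrt K/6.$$

*Labels.* Let $\epsilon=2^{-d}$. A label is a quadruple $a=(y,p,u,A)$ with $u\in\mathcal U$ and
$$y\in\epsilon\mathbb Z^d,\ |y|\le4\sqrt d;\qquad p\in\tfrac{\epsilon}{2d}\mathbb Z^d,\ |p|\le10\sqrt d;\qquad A\in\tfrac{\epsilon^2}{2d}\mathbb Z,\ |A|\le112Nd.$$
Here $y$ is the reported state, $p$ is a slope and $A$ is the recorded gain. Since $N\le d$, there are at most $e^{Cd^2}$ labels. Each label defines a harmonic polynomial
$$F^a(x)=p\cdot(x-y)+Q_u(x-y),\qquad Q_u(x)=\tfrac12\,x\cdot c_ux,\qquad c_u=\begin{pmatrix}0&u\\u^\top&0\end{pmatrix}.$$
A move from $a$ to $\tilde a=(\tilde y,\tilde p,\tilde u,\tilde A)$ is *consistent* if $\tilde p=\nabla F^a(\tilde y)$ and $\tilde A=A+F^a(\tilde y)$. With $B=d/N^2$, the reward of a move is
$$\rho(a,\tilde a,x)=\min\{\tilde A,B\}-12\sqrt d\,\min\{|x-\tilde y|,\sqrt d\}-2NB\,1_{\{\text{the move is inconsistent}\}}.$$

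*The switching problem.* Regimes are pairs $(a,\iota)$ with $\iota=\pm1$, and $i_0=(0,-1)$. Let $\bar\rho=\sup|\rho|$ and $\beta=N(4\bar\rho+B)$. The data are as follows.

- Switching from $(a,\iota)$ to $(\tilde a,-\iota)$ costs $4\bar\rho-\rho(a,\tilde a,x)$.
- Switching between distinct regimes of equal sign costs $4\bar\rho$.
- The running payoff is $f^{(a,\iota)}(t)=\iota\beta\frac{\pi N}2\sin(\pi Nt)$, and $\Phi=0$.

All costs between distinct regimes lie in $[3\bar\rho,5\bar\rho]$, so the strict triangular condition holds. Assumption 2.1 is satisfied with $\Lambda=12\sqrt d\,(N-1)$.

For a label path $a_n=(y_n,p_n,u_n,A_n)$, $0\le n<N$, with $a_{-1}=0$, put
$$D_n=W_{t_n}-y_n,\qquad M_n=\sum_{i=0}^{n-1}\big[F^{a_i}(W_{t_{i+1}})-F^{a_i}(W_{t_i})\big].$$
Thus $M_n$ is the true gain of the bets. Let $H_0=N(\beta-4\bar\rho)$.

**Lemma 4.4 (Misreporting does not pay).** *If all moves are consistent, then*
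$$|A_n-M_n|\le10\sqrt d\,|D_n|+\sum_{i\le n}|D_i|^2.\tag{4.2}$$
*Every regime path, consistent or not, satisfies*
$$H(\mathbf j)-H_0\le\sum_{n=0}^{N-1}\big[M_n+(|M_n|-B)^+\big].\tag{4.3}$$

The cap $B$ in $\rho$ is what lets a Lipschitz penalty dominate the quadratic term in (4.2). High dimension makes the cap harmless, because $B$ grows like $d$ while the fluctuations of $M_n$ grow like $\sqrt d$.

**Lemma 4.5 (The cap is rarely reached).** *Assume (4.1). If each $a_n$ is $\mathcal G_n$-measurable, then $\mathbb E(|M_n|-B)^+\le d/K$ for all $n$.*

**Theorem 4.6 (The entropy bound is attained).** *There are absolute constants $c,C>0$ such that, whenever $K\ge2$,*
$$(CN\log K)^{10}\le\log J\le K\qquad\text{and}\qquad d\ge\sqrt{\log J},$$
*we have*
$$c\sqrt{\frac{\log J}K}\le\Gamma(d,J,N,K)\le\Gamma^{\rm M}(d,J,N,K)\le\sqrt{\frac{2\log J}K}.$$
*For $N\ge2$, the lower bound holds for a problem with deterministic running payoffs, no terminal payoff, and positive, bounded, time-independent switching costs.*

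**Remark 4.7 (Scope).** The range in Theorem 4.6 is nonempty for every $N$. Consequently no bound $G\le\gamma(N)\Lambda\sqrt{\log J/K}$ with $\gamma(N)\to0$ holds for all $d,J,K$. For $1$-Lipschitz data in that range, a guaranteed gap $\varepsilon$ requires $K\ge cN^2\varepsilon^{-2}\log J$. In fixed dimension the required order is $N\varepsilon^{-2}$ up to logarithms.

The construction uses exponentially many regimes, and the exponent $10$ is not optimized. We leave open the exact dependence on $N$ in unbounded dimension when $J$ is bounded, and also when the switching costs are constant.

## Appendix A. Proofs

We use three standard inequalities. Let $q\ge2$.

- **Talagrand [18].** For a probability measure $\nu$ on $\mathbb R^d$, the quadratic Wasserstein distance satisfies $\mathcal W_2^2(\nu,N(0,vI))\le2v\,\mathrm{KL}(\nu\,\|\,N(0,vI))$.
- **Burkholder [5].** Martingale differences $e_i$ satisfy $\|\sum_ie_i\|_q\le(q-1)(\sum_i\|e_i\|_q^2)^{1/2}$.
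- **Hypercontractivity [7, Section 3.2].** A polynomial $P$ of degree at most two in independent signs or Gaussians, with coefficients in a Euclidean space, satisfies $\|P\|_q\le(q-1)\|P\|_2$.

### A.1. Proof of results in Section 2

**Proof of Lemma 2.2.** The Lipschitz bound follows from (2.2) by backward induction. Adapted paths satisfy $\mathbb EH=\mathbb EH^\circ$, and (2.2) is the dynamic programming equation for $H^\circ$. Hence $Y=V_0^{i_0}(0)$.

Let $\omega_k^j$ be $\int_{s_k}^{s_{k+1}}f^j(s,W_s)\,ds$ minus its conditional mean given $\mathcal F_{s_k}$. Then $H-H^\circ=\sum_k\omega_k^{a_k}$. Gaussian concentration and Jensen's inequality in $s$ give
$$\mathbb E[e^{\lambda\omega_k^j}\mid\mathcal F_{s_k}]\le e^{\lambda^2L_f^2\Delta^3/2},\qquad\lambda\in\mathbb R.$$
Therefore $\mathbb E\max_j\sum_{k\in I_n}\omega_k^j\le L_f\sqrt{2K\Delta^3\log J}$. Summing over $n$ gives $L_f\sqrt{2\Delta\log J/K}$, which implies the first bound. The second follows from
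$$\max_j|\omega_k^j|\le L_f\int_{s_k}^{s_{k+1}}\big(|W_s-W_{s_k}|+\sqrt{d\Delta}\big)\,ds.\qquad\square$$

**Proof of Lemma 2.3.** Along an orthogonal path, the penalty has mean zero for every $Z\in\mathcal Z$. Hence $\mathbb EU(Z)\ge\mathbb EH(\mathbf j)$.

For $k\in I_n$, reflect the increments of $W$ on $[s_k,s_{k+1}]$. This preserves Wiener measure, fixes all $\mathcal F_{s_k}$- and $\mathcal G_n$-measurable variables, and sends $\xi_k$ to $-\xi_k$. The second assertion follows. $\square$

### A.2. Proof of results in Section 3

**Proof of Theorem 3.1.**

*Step 1: minimax.* The random probability vectors $\pi=(\pi_{\mathbf j})$ on $\mathcal J^N$ form a convex, weak$^*$ compact subset of $L^\infty$. Consider
$$(Z,\pi)\longmapsto\mathbb E\sum_{\mathbf j}\pi_{\mathbf j}\Big[H^\circ(\mathbf j)-\sum_kZ_k^{a_k}\cdot\xi_k\Big],\qquad Z\in\mathcal Z^{\rm M}.$$
This map is affine in each argument and weak$^*$ continuous in $\pi$. Its maximum over $\pi$ is $\mathbb EU^\circ(Z)$. By the minimax theorem [8], we may exchange $\inf_Z$ and $\max_\pi$.

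Draw $\mathbf j$ from a maximizing $\pi$, on an extended probability space. Since $\mathcal Z^{\rm M}$ is a vector space and the value is finite, every penalty from $\mathcal Z^{\rm M}$ has mean zero along $\mathbf j$. Thus
$$\inf_{Z\in\mathcal Z^{\rm M}}\mathbb EU^\circ(Z)=\mathbb EH^\circ(\mathbf j),\qquad\mathbb E[\xi_k\mid W_{s_k},a_k]=0.\tag{A.1}$$

*Step 2: entropy.* Let $\nu_k(x,a)$ be the conditional law of $\xi_k$ given $(W_{s_k},a_k)=(x,a)$, and let $\mathrm I$ denote mutual information. The increments are independent, so for $k\in I_n$,
$$\mathbb E\,\mathrm{KL}\big(\nu_k(W_{s_k},a_k)\,\|\,N(0,\Delta I)\big)=\mathrm I(\xi_k;W_{s_k},j_n)\le\mathrm I(\xi_k;j_n\mid\xi_0,\dots,\xi_{k-1}).$$
By the chain rule, the right sides sum over $k\in I_n$ to at most $\log J$. Talagrand's inequality gives
$$\sum_{k<m}\mathbb E\,\mathcal W_2^2\big(\nu_k(W_{s_k},a_k),N(0,\Delta I)\big)\le2\Delta N\log J=\frac{2\log J}K.\tag{A.2}$$

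*Step 3: coupling.* Set $\hat X_0=\tilde X_0=0$ and $\hat a_{-1}=i_0$, and draw $\hat a_0$ from the law of $a_0$. Given the history up to $(\hat X_k,\tilde X_k,\hat a_k)$, proceed as follows.

1. Draw $(\hat\xi_k,\tilde\xi_k)$ from an optimal coupling of $\nu_k(\hat X_k,\hat a_k)$ and $N(0,\Delta I)$, chosen measurably [19, Corollary 5.22].
2. Set $\hat X_{k+1}=\hat X_k+\hat\xi_k$ and $\tilde X_{k+1}=\tilde X_k+\tilde\xi_k$.
3. Draw $\hat a_{k+1}$ from the law of $a_{k+1}$ given $(W_{s_k},a_k,\xi_k)=(\hat X_k,\hat a_k,\hat\xi_k)$.

By induction, $(\hat X_k,\hat a_{k-1},\hat a_k)$ has the law of $(W_{s_k},a_{k-1},a_k)$. By (A.1), $\hat X-\tilde X$ is a martingale. Hence (A.2) gives $\mathbb E|\hat X_k-\tilde X_k|^2\le2\log J/K$ for every $k$.

*Step 4: comparison.* The Gaussian increment $\tilde\xi_k$ is independent of $(\tilde X_k,\hat a_k)$. Summing the inequalities contained in (2.2) therefore gives $\mathbb E\sum_kr_k^{\hat a_{k-1}\hat a_k}(\tilde X_k)\le Y$. Consequently
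$$\mathbb EH^\circ(\mathbf j)=\mathbb E\sum_kr_k^{\hat a_{k-1}\hat a_k}(\hat X_k)\le Y+(\Lambda-L_f)\sqrt{2\log J/K}.$$
Lemma 2.2 completes the proof. $\square$

**Proof of Remark 3.2.** Condition on the Euler state in Steps 1 and 2. In Step 3, let $\hat X$ and $\tilde X$ be the Euler schemes driven by $\hat\xi$ and $\tilde\xi$. The noise in their difference is
$$\sigma(s_k,\hat X_k)(\hat\xi_k-\tilde\xi_k)+\big(\sigma(s_k,\hat X_k)-\sigma(s_k,\tilde X_k)\big)\tilde\xi_k,$$
which is conditionally centered. Thus $E_k=\mathbb E|\hat X_k-\tilde X_k|^2$ satisfies
$$E_{k+1}\le\big((1+L_\mu\Delta)^2+2L_\sigma^2\Delta\big)E_k+2\bar\sigma^2\,\mathbb E|\hat\xi_k-\tilde\xi_k|^2.$$
Iterate, apply (A.2), and repeat Step 4 with the value functions of the Euler scheme. $\square$

**Proof of Lemma 3.3.** Split the integral defining $\kappa$ at $v=(\eta+|x|)^2$. Uniformly in $\alpha\in(1,2]$, this gives
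$$C_d^{-1}\le\frac{\kappa(x)}{\eta^\alpha(\eta+|x|)^{-d-\alpha}}\le C_d.\tag{A.3}$$
By telescoping, $\kappa(x-X_k)-\psi_k(x)=\sum_{i<k}e_i$, where
$$e_i=\kappa_{k-i-1}(x-X_{i+1})-\kappa_{k-i}(x-X_i)+\nabla\kappa_{k-i}(x-X_i)\cdot\xi_i.$$
These are martingale differences.

The Gaussian density satisfies $\|\nabla^2g_v(z)\|_{\rm H}\le C_dv^{\alpha/2-1}(\sqrt v+|z|)^{-d-\alpha}$, and this bound decreases in $v$. For $v\ge1$, the heat equation and Taylor's formula therefore give
$$|g_v(z-\xi)-g_{v+1}(z)+\nabla g_{v+1}(z)\cdot\xi|\le C_d(1+|\xi|)^{d+4}v^{\alpha/2-1}(\sqrt v+|z|)^{-d-\alpha}.$$

Divide the indices $0\le i<k$ into at most $2\ell$ blocks of the form $2^b\le k-i<2^{b+1}$. Fix a block, let $i_*$ be its first index, and put $s=\max\{\eta,2^{b/2}\}$. For $i$ in the block, $\kappa_{k-i-1}$ is a mixture of Gaussians with variances at least $s^2$. Also $s^{\alpha-2}\le e^{1/2}2^{-b/2}$, because $2^b\le m$. Hence
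$$|e_i|\le C_d2^{-b/2}(1+|\xi_i|)^{d+4}(s+|x-X_i|)^{-d-\alpha}.$$

The weight $w=(s+|x-X_{i_*}|)^{d+\alpha}$ is known at the start of the block. So the variables $we_i$ in the block are martingale differences, and
$$|we_i|\le C_d2^{-b/2}(1+|\xi_i|)^{d+4}\big(1+|X_i-X_{i_*}|/s\big)^{d+2}.$$
Since $k-i_*\le2s^2$, Gaussian moment bounds give $\|we_i\|_{2q}\le C_d2^{-b/2}q^{d+3}$. The block has at most $2^b$ terms, so Burkholder's inequality gives $\|\sum_{\rm block}we_i\|_{2q}\le C_dq^{d+4}$.

Finally, (A.3) implies
$$\frac1{w\,\kappa(x-X_k)}\le\frac{C_d}\eta\big(1+|X_k-X_{i_*}|/s\big)^{d+2}.$$
The right side has $L^{2q}$ norm at most $C_dq^{d+1}/\eta$. Apply Hölder's inequality and sum over the blocks. $\square$

**Proof of Theorem 3.4.** We work in the rescaled variables and write $L=\Lambda\sqrt\Delta$ and $\psi(\varphi)=\int\psi\varphi\,dx$.

*Step 1: the negative part of $\psi_k$ is small.* Let $q=2(d+3)\ell$. By Lemma 3.3, we can choose $\eta=C_d\ell^{2d+6}$ so that $\|\theta_k(x)\|_q\le e^{-1}$. Then $\|(|\theta_k(x)|-1)^+\|_2\le e^{-q/2}\le m^{-d-3}$.

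Put $\bar\eta=2\sqrt d\,\eta\ell$, which bounds $\int|x|\kappa(x)\,dx$. Define
$$T_k=\int(|\theta_k(x)|-1)^+\,\kappa(x-X_k)\,(1+|x-X_k|)\,dx.$$
By (A.3),
$$\kappa(x-X_k)(1+|x-X_k|)\le C_d(1+|X_k|)^{d+1}\eta^\alpha(\eta+|x|)^{1-d-\alpha}.$$
The Cauchy–Schwarz inequality gives $\mathbb ET_k\le C_dm^{-d-3}m^{(d+1)/2}\eta\ell$. Hence $\sum_{k=0}^m\mathbb ET_k\le C_d$.

*Step 2: integration against $\psi_k$.* We have $\int\psi_k\,dx=1$ and $\int|x-X_k||\psi_k(x)|\,dx\le2\bar\eta+T_k$. Thus every $\lambda$-Lipschitz function $\varphi$ satisfies
$$|\psi_k(\varphi)-\varphi(X_k)|\le\lambda(2\bar\eta+T_k).\tag{A.4}$$
If in addition $\varphi\ge0$, then
$$\psi_k(\varphi)\ge-2\lambda\bar\eta T_k.\tag{A.5}$$
When $\varphi(X_k)\ge2\lambda\bar\eta$, this follows from (A.4). Otherwise $\varphi(x)\le2\lambda\bar\eta(1+|x-X_k|)$, and we integrate this bound against the negative part of $\psi_k$, which is at most $(|\theta_k|-1)^+\kappa(\cdot-X_k)$. Both estimates hold pathwise, for all $\varphi$ simultaneously.

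*Step 3: telescoping.* The integrands $z_k^j$ are bounded and continuous. The identity $\psi_{k+1}=g_1*\psi_k-\nabla\kappa_1(\cdot-X_k)\cdot\xi_k$ gives
$$\psi_{k+1}(V_{k+1}^j)=\psi_k(g_1*V_{k+1}^j)+z_k^j(X_k)\cdot\xi_k.$$
Fix a regime path, abbreviate $r_k=r_k^{a_{k-1}a_k}$, and let $R_k=V_k^{a_{k-1}}-r_k-g_1*V_{k+1}^{a_k}$. By (2.2), $R_k$ is nonnegative and $2L$-Lipschitz. Summation gives
$$\sum_{k\le m}\psi_k(r_k)-\sum_{k<m}z_k^{a_k}(X_k)\cdot\xi_k=\psi_0(V_0^{i_0})-\sum_{k<m}\psi_k(R_k).$$
Apply (A.4) to $r_k$ and $V_0^{i_0}$, and apply (A.5) to $R_k$. The resulting bound does not depend on the path, so
$$U^\circ(Z)\le Y+CL\bar\eta\Big(1+\sum_kT_k\Big).$$
Take expectations and use Step 1 and Lemma 2.2. $\square$

### A.3. Proof of results in Section 4

**Proof of Theorem 4.1.** Let $b=\min\{d,\lfloor\log_2J\rfloor\}$. Work in dimension $b$ with regimes $j\in\{\pm1\}^b$, and define the $1$-Lipschitz functions
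$$\varphi^j(x)=\frac14\sqrt{\frac\Delta b}\sum_{i=1}^bj^{(i)}\cos\frac{4x_i}{\sqrt\Delta}.$$
Put $\pi_n^j=\varphi^j$ if $N-n$ is even, and $\pi_n^j=0$ otherwise. For $\delta>0$, take $f=0$, $\Phi^j=\pi_N^j$ and $l_{ij}(t_n,\cdot)=\delta+\pi_n^j-\pi_n^i$ for $i\ne j$. Assumption 2.1 holds with $\Lambda\le2N$. Summation by parts gives
$$H(\mathbf j)=\pi_0^{i_0}(0)+\sum_{n<N}\big[\pi_{n+1}^{j_n}(W_{t_{n+1}})-\pi_n^{j_n}(W_{t_n})\big]-\delta\,\#\{n:j_n\ne j_{n-1}\}.$$

We compare adapted paths with one orthogonal path, period by period. If $N-n$ is even, the summand is $-\varphi^{j_n}(W_{t_n})$. Our path maximizes it by an $\mathcal F_{t_n}$-measurable choice.

In the other $\lceil N/2\rceil$ periods, the summand is $\varphi^{j_n}(W_{t_{n+1}})$. For an adapted choice its mean is at most $\frac14\sqrt{b\Delta}\,e^{-8K}$. Let $k$ be the last index of $I_n$, and put $\vartheta=4W_{s_k}/\sqrt\Delta$ and $\zeta=\xi_k/\sqrt\Delta$. Let $m_0$ be a median of $\cos4\zeta_1$. Our path chooses
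$$j_n^{(i)}=\operatorname{sgn}(\cos\vartheta_i)\operatorname{sgn}(\cos4\zeta_i-m_0).$$
Given $\mathcal F_{s_k}$, this regime is uniformly distributed, which gives orthogonality at the earlier steps of $I_n$. It is an even function of $\xi_k$, which gives orthogonality at step $k$.

Since $\mathbb E|\cos\vartheta_i|\ge\mathbb E\cos^2\vartheta_i\ge\frac12$ and $|\cos4\zeta_i-m_0|\le2$,
$$\mathbb E\big[j_n^{(i)}\cos(\vartheta_i+4\zeta_i)\big]=\mathbb E|\cos\vartheta_i|\;\mathbb E|\cos4\zeta_i-m_0|\ge\frac{\operatorname{Var}(\cos4\zeta_i)}4=\frac{(1-e^{-16})^2}8.$$
This exceeds $e^{-8K}$ by more than $0.12$. Lemma 2.3 gives $G\ge0.015\,N\sqrt{b\Delta}-N\delta$. Divide by $2N$ and let $\delta\downarrow0$. $\square$

**Proof of Lemma 4.3.** By the volume bound, the operator-norm unit ball has a $\frac14$-net of at most $9^{d_0^2}$ points. Multiply each point by $7/8$ and round its entries to $(4d_0)^{-1}\mathbb Z$. Rounding moves a matrix by at most $1/8$ in operator norm. After adding $0$, we have a $\frac12$-net $\mathcal U$ inside the ball, so $\max_u\langle u,S\rangle\ge\|S\|_*/2$.

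Wick's formula gives $\mathbb E\|S\|_{\rm H}^2=d_0^2K$ and
$$\mathbb E\operatorname{tr}\big((SS^\top)^2\big)=K^2(2d_0^3+d_0^2)+K(d_0^4+2d_0^3+3d_0^2)\le9d_0^3K^2.$$
Hölder's inequality for the singular values yields
$$\mathbb E\|S\|_*\ge\frac{(d_0^2K)^{3/2}}{(9d_0^3K^2)^{1/2}}=\frac{d_0^{3/2}\sqrt K}3.\qquad\square$$

**Proof of Lemma 4.4.** If all moves are consistent, expansion about $y_i$ gives
$$F^{a_{i-1}}(W_{t_i})=A_i-A_{i-1}+p_i\cdot D_i+Q_{u_{i-1}}(D_i),\qquad F^{a_i}(W_{t_i})=p_i\cdot D_i+Q_{u_i}(D_i).$$
Since $F^{a_{-1}}=0$, summation gives
$$M_n=A_n+p_n\cdot D_n+\sum_{i=0}^nQ_{u_{i-1}}(D_i)-\sum_{i=0}^{n-1}Q_{u_i}(D_i).$$
Now (4.2) follows from $|Q_u(x)|\le|x|^2/2$.

For (4.3), write $\bar M_n=M_n+(|M_n|-B)^+$, so that $\bar M_n\ge\max\{M_n,-B\}$. The running payoff in period $n$ is $(-1)^n\iota_n\beta$. If some $\iota_n\ne(-1)^n$, then $H\le(N-2)\beta\le H_0-NB$, and (4.3) holds. Otherwise
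$$H-H_0=\sum_{n=0}^{N-1}\rho(a_{n-1},a_n,W_{t_n}).\tag{A.6}$$
If a move is inconsistent, this sum is at most $-NB$, and (4.3) holds again.

It remains to treat alternating signs and consistent moves. Put $\delta_n=\min\{|D_n|,\sqrt d\}$ and $\delta=\sum_n\delta_n$. We claim that
$$\min\{A_n,B\}\le\bar M_n+10\sqrt d\,\delta_n+\sqrt{2B}\,\delta.$$
If $\delta>\sqrt{2B}$, the right side is at least $B$. If $\delta\le\sqrt{2B}$, then $\delta<\sqrt d$, so $\delta_i=|D_i|$ for all $i$. In that case $\sum_i|D_i|^2\le\delta^2\le\sqrt{2B}\,\delta$, and (4.2) proves the claim.

Sum the claim over $n$ and use $N\sqrt{2B}\le2\sqrt d$. This gives $\sum_n\min\{A_n,B\}-12\sqrt d\,\delta\le\sum_n\bar M_n$, which is (4.3). $\square$

**Proof of Lemma 4.5.** Let $\Sigma_n=\sum_{k\in I_n}\xi_k\xi_k^\top$, and let $S_n$ be its upper right $d_0\times d_0$ block. Put $v_n=\nabla F^{a_n}(W_{t_n})$, so that $|v_n|\le14\sqrt d+|W_{t_n}|$.

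Given $\mathcal G_n$, we can write $\xi_k=\chi_k\zeta_k$, with $\mathcal G_n$-measurable $\zeta_k$ and independent uniform signs $\chi_k$. With indices ranging over $I_n$,
$$M_{n+1}-M_n=\langle u_n,S_n\rangle+\sum_k\chi_k\,v_n\cdot\zeta_k+\sum_{k<k'}\chi_k\chi_{k'}\,\zeta_k\cdot c_{u_n}\zeta_{k'}.\tag{A.7}$$
Let $E_n=h+\|\Sigma_n-hI\|_{\rm H}$. The conditional second moment of (A.7) is at most
$$\langle u_n,S_n\rangle^2+\|\Sigma_n\|_{\rm op}|v_n|^2+\|\Sigma_n\|_{\rm H}^2\le2dE_n^2+E_n|v_n|^2.$$

By (4.1), $\mathbb E\|\Sigma_n-hI\|_{\rm H}^2=h^2(d^2+d)/K\le2h^2$. Gaussian hypercontractivity gives $\|E_n\|_q\le Cqh$. Moreover $E_n$ is independent of $W_{t_n}$, and $\||W_{t_n}|\|_q\le C\sqrt{dq}$. Hypercontractivity in the signs now gives $\|M_{n+1}-M_n\|_q\le Cq^2\sqrt{dh}$. Hence
$$\|M_n\|_q\le Cq^2\sqrt{Nd}.$$
For $q=\log K$, condition (4.1) makes the right side at most $B/e$. Therefore
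$$\mathbb E(|M_n|-B)^+\le B^{1-q}\,\mathbb E|M_n|^q\le B/K\le d/K.\qquad\square$$

**Proof of Theorem 4.6.** The upper bound is Theorem 3.1. For the lower bound, first let $N\ge2$ and consider the problem of Section 4.2 under (4.1).

*Step 1: adapted paths.* Each $F^a$ is a harmonic polynomial, so $\mathbb EM_n=0$ along an adapted path. Lemmas 4.4 and 4.5 give
$$Y\le H_0+Nd/K.\tag{A.8}$$

*Step 2: an orthogonal path.* Take $\iota_n=(-1)^n$ and define the labels as follows.

- Let $y_n$ be a point of $\epsilon\mathbb Z^d$ nearest to the projection of $W_{t_n}$ onto the ball of radius $3\sqrt d$.
- Define $p_n$ and $A_n$ by consistency.
- If $|p_n|\le2\sqrt d$, let $u_n$ maximize $\langle u,S_n\rangle$ over $\mathcal U$. Otherwise let $u_n=0$.

These are valid labels. Consistent moves preserve the lattices. We have $|y_n|\le4\sqrt d$, and hence $|y_{n+1}-y_n|\le8\sqrt d$. The rule for $u_n$ then gives $|p_n|\le10\sqrt d$, and so $|A_{n+1}-A_n|\le80d+32d$. Each $a_n$ is $\mathcal G_n$-measurable, so the path is orthogonal.

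*Step 3: its gain.* The bound $\mathbb P(|W_{t_n}|>\sqrt d+s)\le e^{-s^2/2}$ gives
$$\|D_n\|_2\le\epsilon\sqrt d+\sqrt2\,e^{-d}\le3\epsilon\sqrt d.$$
By consistency,
$$p_n=\sum_{i<n}c_{u_i}(W_{t_{i+1}}-W_{t_i})-\sum_{i<n}c_{u_i}(D_{i+1}-D_i).$$
The terms of the first sum are martingale differences for $(\mathcal G_i)$, each with second moment at most $dh$. Thus $\|p_n\|_2\le\sqrt d+6N\epsilon\sqrt d\le\sqrt{2d}$, and $\mathbb P(|p_n|\le2\sqrt d)\ge\frac12$.

The vector $p_n$ is $\mathcal F_{t_n}$-measurable and hence independent of $S_n$. By (A.7) and Lemma 4.3,
$$\mathbb E[M_{n+1}-M_n]=\mathbb E\langle u_n,S_n\rangle\ge\frac{d_0^{3/2}}{12N\sqrt K}.$$
It follows that $\sum_{n<N}\mathbb EM_n\ge(N-1)d_0^{3/2}/(24\sqrt K)$.

*Step 4: the gap.* We have $\min\{A_n,B\}\ge M_n-(|M_n|-B)^+-|A_n-M_n|$. By (4.2) and (4.1),
$$\mathbb E|A_n-M_n|+12\sqrt d\,\mathbb E|D_n|\le Cd\,2^{-d}\le Cd/K.$$
Combine these estimates with (A.6), (A.8) and Lemmas 2.3 and 4.5. For $C_1$ large enough,
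$$G\ge\frac{(N-1)d_0^{3/2}}{24\sqrt K}-\frac{CNd}K\ge\frac{(N-1)d_0^{3/2}}{48\sqrt K}\ge c\,\Lambda\frac d{\sqrt K}.$$

*Step 5: choice of dimension.* In dimension $d'$ the construction has at most $e^{C_2d'^2}$ regimes, for an absolute constant $C_2\ge1$. Let $d'$ be the largest even integer with $C_2d'^2\le\log J$. If the constant $C$ in the theorem is large enough, then $c\sqrt{\log J}\le d'\le d$, and (4.1) holds for $d'$. This proves the result for $N\ge2$.

*Step 6: one period.* Let $N=1$ and work in the same dimension $d'=2d_0$. Use the regime set $\mathcal U$, with $i_0=0$, $f=0$ and constant costs $\delta>0$. Let $P$ be the projection onto the ball of radius $3\sqrt{d'}$, and put $\Phi^u=Q_u\circ P$. These payoffs are $3\sqrt{d'}$-Lipschitz. They are odd in the first $d_0$ coordinates taken together, so $Y=0$.

Let $u_0$ maximize $\langle u,S_0\rangle$. This choice is $\mathcal G_0$-measurable, and $\mathbb EQ_{u_0}(W_1)=\mathbb E\langle u_0,S_0\rangle$. Lemmas 2.3 and 4.3 give
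$$G\ge\frac{d_0^{3/2}}{6\sqrt K}-\mathbb E\big[|W_1|^21_{\{|W_1|>3\sqrt{d'}\}}\big]-\delta.$$
The expectation is at most $Cd'e^{-d'}\le Cd'/K$. Divide by $3\sqrt{d'}$ and let $\delta\downarrow0$. $\square$
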